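# The necessary depth of neural ODE policies is polylogarithmic in the accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A policy whose mean is the flow of a neural ODE has to be executed by a network with finitely many layers. Classical discretizations need a number of layers that grows like a power of $1/\varepsilon$ for accuracy $\varepsilon$. We show that a power of $\log(1/\varepsilon)$ is enough. In dimension $d$, every tanh ODE policy with bounded measurable weights is reproduced, for all states in a cube at once, by a stable residual network with $O(\log^{d+12}(1/\varepsilon))$ adaptively chosen Euler steps. The width and the weight bounds are unchanged. Conversely, there are Markov Decision Processes in which a stable network needs $c\log^{d}(1/\varepsilon)$ layers to be $\varepsilon$-optimal. The upper bound comes from a theorem on arbitrary symmetric analytic control systems, which needs no controllability assumption: the flow of any control is approximated by a step control with $O(\log^{d+6}(1/\varepsilon))$ switches. With $\exp(O((\log\log(1/\varepsilon))^2))$ switches, the time horizon has to grow only by an arbitrarily small fraction.

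**MSC:** 93B03; 65L05; 41A25; 90C40

**Keywords:** Reinforcement learning; Neural ODE; Network depth; Switching controls; Splitting methods

## 1 Introduction

Numerical methods for optimal control replace a function of time by finitely many numbers, and a basic question is how many numbers a given accuracy requires. The interpretation of residual networks as discretized ODEs [2] turns this into a question about depth. Gottschalk, Burger and Gerdts [1] brought that interpretation to Reinforcement Learning. The mean of their policy is the flow of an ODE whose weights are bounded measurable functions of a pseudo time. They stress that the resulting problem has infinitely many ODE constraints, because one control must serve all states. They close by suggesting that the necessary depth of the network might be derived from the ODE by means of adaptive step sizes. This is the question we answer.

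The available discretization results give algebraic rates. With $N$ layers, the Euler scheme has an error of order $1/N$ if the weights are Lipschitz in time [3]. The same order holds for the rounding of relaxed controls [4], and schemes of higher fixed order are studied in [5, 6]. For whole input-output maps, switching estimates appear in [7, 8]; in particular, [7] asks how many switches a narrow neural ODE needs to imitate a wide one. Adaptive insertion of layers is treated in [9]. For splitting a sum of finitely many generators, Suzuki's formulas [10] with optimized order need $\exp(O(\sqrt{\log(1/\varepsilon)}))$ factors [11]. Related measures of complexity are the number of switches for interpolating finite data [12] and the minimal pseudo time [13].

Polylogarithmic bounds are known in two other settings. Tanh networks approximate analytic functions at exponential rates when the width may grow [14, 15]. The Solovay–Kitaev theorem (see [16]) gives short products in a fixed compact matrix group, with constants that depend on the generators. Neither applies here: the width equals the state dimension, and the flows generate an infinite-dimensional group.

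We prove that the necessary depth $N_*(\varepsilon)$, defined in Sect. 2, satisfies

$$c\,\log^{d}(1/\varepsilon)\le N_*(\varepsilon)\le C\,\log^{d+12}(1/\varepsilon). \tag{1}$$

The main step is Theorem 1, which compresses any composition of flows of uniformly analytic vector fields to polylogarithmic length. To our knowledge, it is new even for splitting the sum of two vector fields.

Several ingredients are borrowed. The repeated correction of a remainder follows Solovay and Kitaev. Conjugated vector fields come from the orbit theorem [17], and the thinning by Carathéodory's theorem resembles recombination in cubature [18]. The lower bound is an entropy argument in the manner of [19]. The new ingredient is a norm on the free nilpotent Lie algebra that charges $e^{2\sqrt\nu}$ for a conjugate of length $\nu$. In this norm the bracket is bounded by a polynomial in the nilpotency step, however many generators there are.

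## 2 Reinforcement learning

### 2.1 Markov decision process

We write $|\cdot|$ for the maximum norm, $|\cdot|_2$ for the Euclidean norm, and $Q_R=[-R,R]^d$. A Markov Decision Process (MDP) consists of a Borel state space $S\subseteq\mathbb R^d$, the control space $\mathbb R^d$, an initial distribution, a transition kernel and a measurable reward $r$. A map $\mu:\mathbb R^d\to\mathbb R^d$ defines the policy $u_k\sim\mathcal N(\mu(x_k),\sigma^2I)$, whose return is

$$\mathcal J(\mu)=\mathbb E_\mu\sum_{k=0}^n r(x_k,u_k).$$

Suppose that $|r|\le1$ and that $|\mu-\mu'|\le\varepsilon$ on $Q_R$. At a common state in $Q_R$, the two control distributions have total variation distance at most $\sqrt d\,\varepsilon/\sigma$. Coupling the trajectories step by step gives

$$|\mathcal J(\mu)-\mathcal J(\mu')|\le 2(n+1)\Big(\frac{(n+1)\sqrt d\,\varepsilon}{\sigma}+\mathbb P_\mu[\,x_k\notin Q_R\text{ for some }k\le n\,]\Big). \tag{2}$$

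### 2.2 ODE policies and residual networks

Let $U$ be the box of all $(W,b)\in\mathbb R^{d\times d}\times\mathbb R^d$ with entries in $[-B,B]$. As in [1], a measurable control $\theta=(W,b):[0,T]\to U$ defines the *ODE policy* $\mathcal F_\theta(x)=z(T)$, where

$$\dot z(s)=\tanh\big(W(s)z(s)+b(s)\big),\qquad z(0)=x. \tag{3}$$

A *residual network* of depth $N$ is a composition of Euler steps

$$z\mapsto z+h_j\tanh(W_jz+b_j),\qquad (W_j,b_j)\in U,\quad h_j\in[0,1],\quad j=1,\dots,N. \tag{4}$$

Its *duration* is $\sum_jh_j$. We call it *$\Gamma$-stable* if every composition of consecutive layers is $\Gamma$-Lipschitz on $\mathbb R^d$. For instance, every network of duration $T'$ is $e^{dBT'}$-stable.

### 2.3 Necessary depth

We fix $d,B,T,n,\sigma$ and consider all MDPs with the following properties:

1. the state space is contained in $Q_1$;
2. the reward satisfies $|r|\le 1$.

No smoothness of the reward or of the dynamics is required. The *necessary depth* $N_*(\varepsilon)$ is the least $N$ such that each of these MDPs admits a $(1/\varepsilon)$-stable residual network $\Psi$ of depth $N$ with

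$$\mathcal J(\Psi)\ge\sup_\theta\mathcal J(\mathcal F_\theta)-\varepsilon .$$

The stability requirement is deliberately weak, which strengthens the lower bound. The networks we construct have a stability constant independent of $\varepsilon$.

## 3 Analytic control systems

The main argument does not use the form of (3). Let $\Sigma_\rho=\{z\in\mathbb C^d:|\operatorname{Im}z|<\rho\}$. Let $\mathcal V$ be any set of vector fields that are holomorphic and bounded by one on $\Sigma_\rho$ and real on $\mathbb R^d$. We write $e^{tf}$ for the flow of $f$.

A *word* of *length* $N$ is a sequence of steps $(f_i,t_i)\in\mathcal V\times\mathbb R$, $i=1,\dots,N$. Its *duration* is $\sum_i|t_i|$ and its *map* is

$$e^{t_Nf_N}\circ\dots\circ e^{t_1f_1}.$$

If the system is symmetric, that is $\mathcal V=-\mathcal V$, negative times can be removed and words are exactly the step controls. A word is *$C$-regular* if the map of every run of consecutive steps, and its inverse, have first and second derivatives bounded by $C$ on $\mathbb R^d$.

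For (3) we use the symmetric set of single neurons

$$\mathcal V_{\tanh}=\{z\mapsto e_i\tanh(w\cdot z+b):\ 1\le i\le d,\ |w|\le B,\ |b|\le B\},$$

with $\rho=\pi/(4dB)$. A measurable control is an $L^1$-limit of step functions, and the Lie–Trotter formula splits each step into its $d$ neurons. Hence

$$\mathcal F_\theta\text{ is a uniform limit on }Q_R\text{ of maps of words in }\mathcal V_{\tanh}\text{ of duration }dT. \tag{5}$$

For general systems, the chattering lemma gives the corresponding statement for relaxed controls. It therefore suffices to shorten words, provided that the bounds do not depend on the original length.

## 4 Derivation of the depth estimates

### 4.1 Basic results

We use three classical facts.

* **Bernstein's inequality** [20]. A polynomial $p$ of degree at most $K$ with values in a real normed space satisfies $\|p'(0)\|\le(K/\tau)\max_{|t|\le\tau}\|p(t)\|$. The vector-valued case follows from the scalar one by duality.
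* **Carathéodory's theorem.** Given a finite sum $\sum c_iv_i$ in $\mathbb R^D$ and weights $\omega_i>0$, there are $c_i'$, at most $D$ of them nonzero, with $\sum c_i'v_i=\sum c_iv_i$ and $\sum\omega_i|c_i'|\le\sum\omega_i|c_i|$.
* **Schwarz's lemma.** If a holomorphic function is bounded by $M$ for $|\zeta|<r$ and its Taylor coefficients of order at most $K$ vanish, then it is bounded by $M(|\zeta|/r)^{K+1}$.

Fix a finite subset of $\mathcal V$ and an integer $K\ge2$. Let $\mathfrak g$ be the free nilpotent real Lie algebra of step $K$ with one generator $\xi_f$ for each field $f$ in the subset, and let $G=\exp\mathfrak g$. We use the bracket $[f,g]=Dg\,f-Df\,g$ for vector fields. For $Z\in\mathfrak g$ and $\lambda\in\mathbb C$, let $V_Z^\lambda$ be the vector field obtained by substituting $\lambda f$ for $\xi_f$ in the homogeneous parts of $Z$ of degrees $1,\dots,K$. Put $V_Z=V^1_Z$.

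We need one consequence of the chronological calculus [21, Ch. 2]:

**(F)** The Taylor polynomial of degree $K$ at $\lambda=0$ of $e^{V^\lambda_{Y_m}}\circ\dots\circ e^{V^\lambda_{Y_1}}(z)$ depends only on $z$ and on the product $e^{Y_1}\cdots e^{Y_m}\in G$.

Indeed, the Taylor series is $\exp(V^\lambda_{Y_1}\cdot\nabla)\cdots\exp(V^\lambda_{Y_m}\cdot\nabla)$ applied to the identity map. The substitution $\xi_f\mapsto\lambda f\cdot\nabla$ is a homomorphism from the truncated tensor algebra to differential operators modulo $\lambda^{K+1}$.

**Lemma 1** *Let a norm on $\mathfrak g$ satisfy $\|[X,Y]\|\le\Lambda\|X\|\|Y\|$. Let $e^Z=e^{Y_1}\cdots e^{Y_m}$ with $s=\sum_i\|Y_i\|\le1/(4\Lambda)$. Then*

$$\Big\|Z-\sum_iY_i\Big\|\le\Lambda s^2,\qquad \|\mathrm{Ad}_{e^{\pm Z}}\|\le2 .$$

*Proof* The second bound follows from $\|\mathrm{Ad}_{e^{Y}}\|\le e^{\Lambda\|Y\|}$. For the first, write the product as the end point of $\dot g=gY(t)$ with piecewise constant $Y$. The logarithm $Z(t)$ of $g(t)$ solves the Magnus equation [22]

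$$\dot Z=\frac{\operatorname{ad}Z}{1-e^{-\operatorname{ad}Z}}\,Y .$$

The nonconstant Taylor coefficients of $x/(1-e^{-x})$ have modulus at most $1/2$. Thus $\|\dot Z-Y\|\le\Lambda\|Z\|\|Y\|$ as long as $\Lambda\|Z\|\le1/2$. This gives $\|Z(t)\|\le\frac32\int_0^t\|Y\|\le3/(8\Lambda)$, so the condition never fails. A second integration yields the claim. □

### 4.2 A norm adapted to short words

Let $\tau>0$. A *$\tau$-atom of size $\nu\ge1$* is an element of $\mathfrak g$ together with a representation

$$X=\mathrm{Ad}_w\,\xi_f,\qquad w=e^{t_1\xi_{f_1}}\cdots e^{t_{\nu-1}\xi_{f_{\nu-1}}},\qquad |t_i|\le\tau .$$

Its exponential $e^{cX}=w\,e^{c\xi_f}w^{-1}$ is a word of length $2\nu-1$. If $\Phi_w$ denotes the map of $w$, the map of this word is $\Phi_w^{-1}\circ e^{cf}\circ\Phi_w$. This is the time-$c$ flow of the pull-back

$$\widetilde V_X=(D\Phi_w)^{-1}\,(f\circ\Phi_w).$$

We define

$$\|Z\|_\tau=\inf\Big\{\sum_i|c_i|\,e^{2\sqrt{\nu_i}}:\ Z=\sum_ic_iX_i,\ X_i\text{ a }\tau\text{-atom of size }\nu_i\Big\}, \tag{6}$$

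where the sums are finite. This quantity does not increase with $\tau$, and $\|\xi_f\|_\tau\le e^2<8$.

**Lemma 2** *Formula (6) defines a norm on $\mathfrak g$, and*

$$\|[X,Y]\|_\tau\le\frac K\tau\,\|X\|_\tau\|Y\|_\tau .$$

*Proof* By nilpotency, the coordinates of atoms grow at most polynomially with their size. The elements $e^{-2\sqrt\nu}X$ therefore form a bounded set, and (6) is a norm on the span of the atoms.

Let $X=\mathrm{Ad}_w\xi_f$ and $Y$ be atoms of sizes $\nu_1$ and $\nu_2$. By antisymmetry we may assume $\nu_1\le\nu_2$. The function

$$p(t)=\mathrm{Ad}_{e^{tX}}Y=\mathrm{Ad}_{w\,e^{t\xi_f}w^{-1}}Y$$

is a polynomial of degree less than $K$ with $p'(0)=[X,Y]$. For $|t|\le\tau$, its value is an atom of size at most $2\nu_1+\nu_2$. Since $\nu_1\le\nu_2$, we have

$$\sqrt{2\nu_1+\nu_2}\le\sqrt{\nu_1}+\sqrt{\nu_2}.$$

Hence $[X,Y]$ lies in the span of the atoms, and Bernstein's inequality gives

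$$\|[X,Y]\|_\tau\le (K/\tau)\,e^{2\sqrt{\nu_1}}e^{2\sqrt{\nu_2}}.$$

The estimate extends by bilinearity. Finally, the span is a subalgebra that contains the generators, so it equals $\mathfrak g$. □

Next we compare this norm with the size of the actual vector fields. Put

$$c_0=4d/\rho,\qquad \tau_*=\frac1{2e^2c_0K^2}.$$

We call an atom *short* if $\nu\le K^2$ and *long* otherwise.

**Lemma 3** *Let $\tau\le\tau_*$.*

(i) *For all $Z\in\mathfrak g$ and $|\lambda|\le e$, we have $|V_Z^\lambda|\le6\|Z\|_\tau$ on $\Sigma_{\rho/2}$.*

(ii) *A long $\tau$-atom of size $\nu$ satisfies $|V_X|\le6e^{-2K}e^{2\sqrt\nu}$ on $\Sigma_{\rho/2}$.*

(iii) *For a short $\tau$-atom, $\widetilde V_X$ extends holomorphically to $\Sigma_{\rho/2}$, where $|\widetilde V_X|\le2$ and $|V_X-\widetilde V_X|\le e^{-K}$.*

*Proof* By Cauchy's estimate, a bracket with a field of $\mathcal V$ costs a factor $2d/\delta$ if the strip is narrowed by $\delta$. With $\delta=\rho/(2k)$, a $k$-fold nested bracket is therefore bounded by $(c_0k)^k$ on $\Sigma_{\rho/2}$.

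Consider the series $e^{t_1\operatorname{ad}f_1}\cdots e^{t_{\nu-1}\operatorname{ad}f_{\nu-1}}f$. Its part of degree $k+1$ is a combination of such brackets, with coefficients of absolute sum at most $(\nu\tau)^k/k!$. This part is thus bounded by

$$(ec_0\nu\tau)^k\le\Big(\frac{\nu}{2eK^2}\Big)^k. \tag{7}$$

Multiplying by $|\lambda|^{k+1}$ and summing over $k<K$ gives $|V_X^\lambda|\le2e\max(1,\nu/K^2)^K$. For a long atom, the inequality $x\le e^{x-1}$ gives $(\sqrt\nu/K)^{2K}\le e^{2\sqrt\nu-2K}$. This proves (i) and (ii).

For a short atom, replace each $t_i$ by $\lambda t_i$. At a real point, the pull-back is a real analytic function of $\lambda\in\mathbb R$. Its Taylor series is the series above, which converges for $|\lambda|<2e$ by (7). The two therefore agree at $\lambda=1$. Summing (7) over $k\ge0$ and over $k\ge K$ gives (iii). □

### 4.3 Compression of controls

We can now state the main result for general systems.

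**Theorem 1** *Let $T>0$, $R\ge1$, $0<\varepsilon\le1/8$ and $L=\log(R/\varepsilon)$. Let $\Phi$ be the map of a word in $\mathcal V$ of duration $T$ and arbitrary length. Then there is a $C$-regular word in the same fields, with steps $|t_i|\le CL^{-2}$, whose map $\Psi$ satisfies*

$$\sup_{Q_R}|\Psi-\Phi|\le\varepsilon .$$

*The word can be chosen with either of the following properties.*

(a) *Its length is at most $CR^dL^{d+6}$. Here $C$ depends only on $d,\rho,T$.*

(b) *For a given $\eta\in(0,1]$, its duration is at most $(1+\eta)T$ and its length is at most $\exp(C(\log L)^2)$. Here $C$ also depends on $R$ and $\eta$.*

*Proof* We first factorize pieces of the word in the nilpotent group $G$. Then we discard the factors that have almost no effect on $\mathbb R^d$ and count the remaining ones.

*Step 1: Parameters.* Let $K=\lceil C_0L\rceil$, with $C_0$ large in terms of $d,\rho,T$. Build $\mathfrak g$ from the fields in the given word.

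Choose at most $CR^d$ real points such that every point of $Q'=Q_{R+T+1}$ is within $\rho/(2e)$ of one of them. Let $\pi(Z)$ list the Taylor coefficients of $V_Z$ of order at most $K$ at these points. This defines a linear map

$$\pi:\mathfrak g\to\mathbb R^D,\qquad D\le CR^dK^d .$$

Lemma 3(i) and Schwarz's lemma on complex lines give, for $\tau\le\tau_*$,

$$\pi(E)=0\quad\Longrightarrow\quad \sup_{Q'}|V_E|\le6e^{-K}\|E\|_\tau . \tag{8}$$

The construction has two parameters, an integer $P\ge1$ and a number $\kappa_0\le2^{-12}$, which we fix in Step 5. Put $q=\lceil\log_2K\rceil$ and, for $j=0,\dots,q$,

$$\tau_j=P^{j-q}\tau_*,\qquad \Lambda_j=K/\tau_j,\qquad \ell_j=\kappa/\Lambda_j,\qquad\|\cdot\|_j=\|\cdot\|_{\tau_j}.$$

Here $\kappa\in[\kappa_0/2,\kappa_0]$ is chosen such that $T/\ell_q$ is an integer, which is possible for large $K$.

Splitting steps where needed, we cut the word into consecutive *blocks of level $j$* of duration $\ell_j$. Each block of level $j+1$ consists of $P$ blocks of level $j$. We regard blocks as elements of $G$. Finally, let $\delta_0=2^{10}\kappa$ and $\delta_{j+1}=\delta_j^2$. Then

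$$\sum_j\delta_j\le2\delta_0\le\tfrac12,\qquad \delta_q\le4^{-K}.$$

*Step 2: Factorization.* At level $j$ we use two kinds of factors:

* an *atom factor* $e^{cX}$, where $X$ is a $\tau_j$-atom of size $\nu$; its *mass* is $|c|e^{2\sqrt\nu}$;
* a *null factor* $e^E$, where $\pi(E)=0$; its *mass* is $\|E\|_j$.

The mass bounds the norm of the exponent. A factor remains admissible at higher levels, and its mass does not increase. We claim that every block $g$ of level $j$ can be written as

$$g=Ae^Z,\qquad\|Z\|_j\le\delta_j\ell_j, \tag{9}$$

where $A$ is a product of such factors of total mass at most $(24+8\sum_{k<j}\delta_k)\ell_j\le28\ell_j$.

At level $0$, let $g=\prod_i e^{t_i\xi_{f_i}}$. By Carathéodory's theorem there are $t_i'$, at most $D$ of them nonzero, such that $\sum|t_i'|\le\ell_0$ and

$$E=\sum_i(t_i-t_i')\xi_{f_i}\in\ker\pi .$$

Put $A=\big(\prod_ie^{t_i'\xi_{f_i}}\big)e^E$. Its mass is at most $8\ell_0+16\ell_0$. The element $A^{-1}g$ is a product of exponentials whose exponents sum to zero and have total norm at most $32\ell_0$. Lemmas 1 and 2 give $\|Z\|_0\le\Lambda_0(32\ell_0)^2=\delta_0\ell_0$.

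Now let $g=A_1e^{Z_1}\cdots A_Pe^{Z_P}$ be a block of level $j+1$, with its sub-blocks factorized as in (9). Put $m=\delta_j\ell_{j+1}$ and $a_i=(A_{i+1}\cdots A_P)^{-1}$. The $A_i$ have total mass at most $28\ell_{j+1}$, so Lemma 1 gives $\|\mathrm{Ad}_{a_i}\|_{j+1}\le2$. For arbitrary $S_1,\dots,S_P\in G$ we have

$$A_1S_1\cdots A_PS_P=(A_1\cdots A_P)\,(a_1S_1a_1^{-1})\cdots(a_PS_Pa_P^{-1}). \tag{10}$$

By (6) and (9), we can write $Z_i=\sum_kc_{ik}X_{ik}$ with $\tau_j$-atoms such that

$$\sum_{i,k}|c_{ik}|e^{2\sqrt{\nu_{ik}}}\le2m .$$

Apply Carathéodory's theorem to the vectors $\pi(\mathrm{Ad}_{a_i}X_{ik})$ with weights $e^{2\sqrt{\nu_{ik}}}$. We obtain coefficients $c'_{ik}$ that satisfy the same bound, at most $D$ of them nonzero in total, such that

$$E=\sum_i\mathrm{Ad}_{a_i}Z_i-\sum_{i,k}c'_{ik}\,\mathrm{Ad}_{a_i}X_{ik}\in\ker\pi .$$

The two sums have norms at most $2m$ and $4m$, so $\|E\|_{j+1}\le6m$. Put

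$$S_i=\prod_ke^{c'_{ik}X_{ik}},\qquad A=A_1S_1\cdots A_PS_P\,e^E .$$

The new factors add mass at most $8m$, as required. Applying (10) to both $A$ and $g$ gives

$$A^{-1}g=e^{-E}\Big(\prod_i\prod_ke^{c'_{ik}\mathrm{Ad}_{a_i}X_{ik}}\Big)^{-1}\prod_ie^{\mathrm{Ad}_{a_i}Z_i}.$$

The exponents on the right sum to zero and have total norm at most $12m$. By Lemma 1, $A^{-1}g=e^Z$ with

$$\|Z\|_{j+1}\le144\Lambda_{j+1}m^2=144\kappa\,\delta_j^2\ell_{j+1}\le\delta_{j+1}\ell_{j+1}.$$

This proves (9). Note that each block contributed at most $D$ new atom factors.

*Step 3: The new word.* Take the factorization (9) of each block of level $q$. Delete $e^Z$, all null factors and all factors with long atoms. Write each remaining factor as the word $we^{c\xi_f}w^{-1}$, and concatenate these words over all blocks. Every step has size at most $\tau_*\le CL^{-2}$.

A run of consecutive steps consists of complete atom factors and at most two incomplete ones. The complete factors are flows of fields $\widetilde V_X$ for a total time of at most $28T$. These fields have bounded first and second derivatives on $\mathbb R^d$, by Lemma 3(iii) and Cauchy's estimate. An incomplete factor is a word of duration at most $2K^2\tau_*\le C$. By Gronwall's inequality, the new word is $C$-regular.

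*Step 4: Accuracy.* Consider one block of level $q$, write $\ell=\ell_q$, and let $z\in Q_{R+T}$. The original steps of the block and the right-hand side of (9) are two factorizations of the same element of $G$. Form the two compositions in (F), starting from $z$.

By Lemma 3(i), both move $z$ by at most $200\ell$ when $|\lambda|\le e$. For large $K$ we have $200\ell<\min(1,\rho/2)$, so both are defined and holomorphic in $\lambda$. By (F) and Schwarz's lemma, they differ by at most $C\ell e^{-K}$ at $\lambda=1$.

At $\lambda=1$, the first composition is the map of the original block. In the second, we pass to the new word by changing the vector fields as follows:

* for a null factor or a long atom, the field is replaced by zero;
* for a short atom, $cV_X$ is replaced by $c\widetilde V_X$;
* the field $V_Z$ is replaced by zero.

By (8) and Lemma 3, a change of the first two types is bounded on $Q'$ by $6e^{-K}$ times the mass of the factor. The last change is bounded by $6\cdot4^{-K}\ell$. Both trajectories stay in $Q'$, and the Lipschitz constants of the fields sum to at most $C\ell$. Gronwall's inequality shows that the old and the new block differ by at most $C\ell e^{-K}$ on $Q_{R+T}$.

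The original trajectories from $Q_R$ stay in $Q_{R+T}$. We telescope over the $T/\ell$ blocks, using the regularity of the new word, and obtain

$$\sup_{Q_R}|\Psi-\Phi|\le CTe^{-K}\le\varepsilon .$$

*Step 5: Length and duration.* There are $T/\ell_j$ blocks of level $j$. Each contributes at most $D$ atom factors, and a retained factor has fewer than $2K^2$ steps. The length is therefore at most

$$2(q+1)DK^2\,T/\ell_0\le C\kappa^{-1}P^q R^dK^{d+5}\log K. \tag{11}$$

The choice $P=1$, $\kappa_0=2^{-12}$ gives (a).

The steps created at level $0$ have total duration at most $T$. A block of level $j+1$ adds at most $2\delta_j\ell_{j+1}$ through the central steps $e^{c\xi_f}$, and at most $2DK^2\tau_j$ through the words $w$ and $w^{-1}$. Since $\tau_j/\ell_{j+1}=K/(\kappa P)$, the duration is at most

$$T\Big(1+2^{12}\kappa+\frac{2qDK^3}{\kappa P}\Big).$$

For (b), take $\kappa_0=2^{-13}\eta$ and $P=\lceil4qDK^3/(\kappa\eta)\rceil$. Then $P\le K^C$, and (11) is at most $\exp(C(\log L)^2)$. □

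For example, take $\mathcal V=\{f,g\}$ and apply the theorem to a fine Lie–Trotter product. It approximates $e^{f+g}$ on a cube by $O(\log^{d+6}(1/\varepsilon))$ flows of $f$ and $g$. In contrast to Suzuki's formulas, the step sizes depend on the vector fields.

Negative times cannot be excluded in general. With the two fields $(\pm1,\sin^2z_1,1)$, fast switching steers the origin arbitrarily close to $(0,0,T)$. A step of length $t\in[0,2T]$ increases $z_2$ by at least $ct^3$, so $N$ steps with nonnegative times leave an error of at least $cN^{-2}$.

### 4.4 From flows to residual layers

The steps in Theorem 1 are exact flows, whereas (4) consists of Euler steps. We close this gap with the addition theorem of the hyperbolic tangent.

Put $p_B=\tanh B$ and $\zeta_0=\tanh(B/2)<1$. For every $y\in\mathbb R$ there is a unique $\zeta\in(-\zeta_0,\zeta_0)$ with

$$\tanh y=\frac{2\zeta}{p_B(1+\zeta^2)},$$

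and $d\zeta/dy$ is bounded. With $p=\tanh\beta$, the addition theorem reads

$$\tanh(y+\beta)=\varphi(\zeta,\beta):=p+\frac{2(1-p^2)}{p_B}\,\frac{\zeta}{1+2\zeta p/p_B+\zeta^2}. \tag{12}$$

For $|\beta|\le B$, write $p=-p_B\cos\omega$. The last fraction then equals

$$\frac{\zeta}{(1-\zeta e^{i\omega})(1-\zeta e^{-i\omega})}=\sum_{m\ge1}\frac{\sin m\omega}{\sin\omega}\,\zeta^m,\qquad|\zeta|<1. \tag{13}$$

**Lemma 4** *For $k=1,\dots,K$, let $\omega_k=k\pi/(K+1)$ and $\tanh\beta_k=-p_B\cos\omega_k$. For any real $c_0',\dots,c_K'$ there is a unique $h\in\mathbb R^{K+1}$ such that*

$$\psi_h(\zeta)=h_0p_B+\sum_{k=1}^Kh_k\varphi(\zeta,\beta_k)$$

*has the Taylor coefficients $c_0',\dots,c_K'$ at zero. It satisfies $\sum_k|h_k|\le CK\max_m|c_m'|$, where $C$ depends only on $B$.*

*Proof* Put $\tilde h_k=2(1-\tanh^2\beta_k)h_k/(p_B\sin\omega_k)$. By (12) and (13), the conditions for $m\ge1$ are $c_m'=\sum_k\tilde h_k\sin m\omega_k$. The inverse discrete sine transform gives

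$$\tilde h_k=\frac2{K+1}\sum_{m=1}^Kc_m'\sin m\omega_k .$$

Hence $|h_k|\le C\max_m|c_m'|$ for $k\ge1$. The condition for $m=0$ determines $h_0$, with $|h_0|\le CK\max_m|c_m'|$. □

**Lemma 5** *There are $C_1\ge2$ and $\gamma<1$, depending only on $d$ and $B$, with the following property. Let $K\ge C_1$, $f\in\mathcal V_{\tanh}$ and $|t|\le K^{-7}/C_1$. Then some residual network of depth $K+2$ and duration at most $|t|+C_1K^7t^2$ differs from $e^{tf}$ by at most $C_1\gamma^K$ in $C^1(\mathbb R^d)$.*

*Proof* Let $f=e_i\tanh(w\cdot z+b)$, and let $\zeta$ correspond to $y=w\cdot z$. The flow has the form $z\mapsto z+e_i\,g(\zeta)$, where $g$ is the value at time $t$ of the solution of

$$\dot g=\varphi(\zeta,b+w_ig),\qquad g(0)=0 .$$

Our network also moves only the $i$th coordinate. It makes one Euler step of size $t$ with weight $w$ and bias $b$. It then makes steps of sizes $h_k$ with weight $w$ and biases $\beta_k$, for $k=1,\dots,K$. It ends with a step of size $h_0$ with weight zero and bias $B$. A negative step is realized by changing the signs of the weight and the bias. The resulting map has the form $z\mapsto z+e_i\,g_h(\zeta)$.

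Let $|\zeta|\le r:=1-1/K$. For $\beta\in[-B,B]$, the denominator in (13) has modulus at least $K^{-2}$. Consequently, for complex $\beta$ within $cK^{-2}$ of this interval,

$$|\varphi|\le CK^2,\qquad|\partial_\beta\varphi|\le CK^4 .$$

Suppose that $\sum|h_k|\le|t|$. For large $C_1$, all intermediate displacements are then at most $CK^2|t|$, and the biases they produce stay in this neighbourhood. Thus $g$ and $g_h$ are holomorphic on the disc, and

$$g_h-g=\psi_h+\mathcal E_h,\qquad|\mathcal E_h|\le CK^6t^2 .$$

Since $r^{-K}\le4$, the Taylor coefficients of $\mathcal E_h$ up to order $K$ are bounded by $CK^6t^2$. They are real and depend continuously on $h$.

Let $h'$ be the vector from Lemma 4 for which $\psi_{h'}$ matches these coefficients of $-\mathcal E_h$. Then $\sum|h_k'|\le C'K^7t^2$, which is at most $|t|$ if $C_1\ge C'$. So $h\mapsto h'$ maps the ball $\sum|h_k|\le C'K^7t^2$ into itself. By Brouwer's theorem it has a fixed point.

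At the fixed point, the Taylor coefficients of $g_h-g$ up to order $K$ vanish. Put $\gamma=(1+\zeta_0)/2$, which is less than $r$ for large $C_1$. Schwarz's lemma gives $|g_h-g|\le C\gamma^K$ for $|\zeta|\le\gamma$. Cauchy's estimate gives the same bound for the derivative on $[-\zeta_0,\zeta_0]$. □

**Theorem 2** *Let $R\ge1$, $0<\varepsilon\le1/8$ and $L=\log(R/\varepsilon)$. For every measurable $\theta:[0,T]\to U$ there is a $C$-stable residual network $\Psi$ of the form (4) with*

$$\sup_{Q_R}|\Psi-\mathcal F_\theta|\le\varepsilon .$$

*The network can be chosen with either of the following properties.*

(a) *Its depth is at most $CR^dL^{d+12}$. Here $C$ depends only on $d,B,T$.*

(b) *For a given $\eta\in(0,1]$, its duration is at most $(1+\eta)dT$ and its depth is at most $\exp(C(\log L)^2)$. Here $C$ also depends on $R$ and $\eta$.*

*Proof* In case (a), put $\eta=1$. By (5) and Theorem 1, applied with $\eta/3$, a $C$-regular word in $\mathcal V_{\tanh}$ approximates $\mathcal F_\theta$ within $\varepsilon/2$ on $Q_R$.

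Let $K$ be an integer of size $C_2L$, with $C_2$ large. Subdivide the steps to size at most $\eta K^{-7}/(3C_1)$. This preserves regularity and multiplies the length by at most $CK^7L^{-2}$. Let $M$ be the new length and $F_j$ the map of the first $j$ steps.

Replace step $j$ by the network $G_j$ from Lemma 5. By regularity, the map

$$H_j=F_j^{-1}\circ G_j\circ F_{j-1}$$

is within $C\gamma^K$ of the identity in $C^1(\mathbb R^d)$. Moreover,

$$G_j\circ\dots\circ G_{i+1}=F_j\circ H_j\circ\dots\circ H_{i+1}\circ F_i^{-1}.$$

The replacement therefore causes an error of at most $CM\gamma^K$, and these compositions have Lipschitz constants at most $C(1+C\gamma^K)^M$. Since $\log M\le CL+7\log K$, a large $C_2$ makes the error smaller than $\varepsilon/2$ and keeps the Lipschitz constants bounded. An incomplete $G_j$ has duration at most one, so the whole network is $C$-stable.

In total, the length from Theorem 1 is multiplied by at most $CL^6$, and the duration by at most $1+\eta/3$. □

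The proof uses $\mathcal F_\theta$ only through (5). It therefore applies equally to an ODE of arbitrary width,

$$\dot z=\sum_l a_l(s)\tanh\big(w_l(s)\cdot z+b_l(s)\big),$$

with inner weights and biases bounded by $B$ and $\int\sum_{l,i}|a_{l,i}(s)|\,ds\le dT$. The bounds do not depend on the number of neurons. For tanh and with a longer time horizon, this gives a polylogarithmic answer to the switching question of [7].

## 5 Application

### 5.1 The necessary depth of a policy

**Theorem 3** *There are $c,C>0$, depending only on $d,B,T,n,\sigma$, such that (1) holds for all sufficiently small $\varepsilon$.*

*Proof* For the upper bound, choose $\theta$ with return within $\varepsilon/2$ of the supremum. Apply Theorem 2(a) with $R=1$ and accuracy $\sigma\varepsilon/(4\sqrt d(n+1)^2)$, and use (2).

For the lower bound, we construct many well-separated ODE policies, make each of them optimal for some MDP, and count networks. Let $K$ be a large integer.

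*Approximating cosines.* The function $y(\zeta)$ from Sect. 4.4 is holomorphic near zero, and $y(0)=0$. Choose $r_0<1/2$ such that it is holomorphic with $|y|\le1$ for $|\zeta|\le r_0$. Choose $\vartheta\in(0,B]$ such that real $y$ with $|y|\le d\vartheta$ correspond to $|\zeta|\le r_0^2/e$.

For $k\in\{1,\dots,K\}^d$, put $w=\vartheta k/K$ and $y=w\cdot z$. Then

$$\cos(\pi k\cdot z)=\cos\big(\pi K\,y(\zeta)/\vartheta\big),$$

and the right-hand side is bounded by $e^{\pi K/\vartheta}$ for $|\zeta|\le r_0$. We match its Taylor coefficients up to order $m$ by Lemma 4. This gives a linear combination $\chi_k$ of admissible scalar neurons whose coefficients have absolute sum at most $Cm\,r_0^{-m}e^{\pi K/\vartheta}$. By Schwarz's lemma, the error on $Q_1$ is at most $Cm\,e^{\pi K/\vartheta-m}$.

Taking $m$ to be a large multiple of $K$, we obtain

$$\sup_{Q_1}|\chi_k-\cos(\pi k\cdot z)|\le e^{-2K},$$

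with coefficient sum at most $e^{C_3K}$.

*Separated policies.* Put $\alpha=e^{-(2C_3+2)K}$. Let $a=(a_k)$ range over all families with entries in $[0,1]\cap e^{-K}\mathbb Z$. There are at least $e^{K^{d+1}}$ of them.

Run the neurons of $\alpha e_1\sum_ka_k\chi_k$ one after another, each for the time given by its coefficient, and set $\theta=0$ afterwards. The active time is $s\le\alpha K^de^{C_3K}\le T$, and the flow differs from its linearization by $O(s^2)$. The resulting ODE policy $\mu_a$ therefore satisfies

$$\mu_a(z)=z+\alpha e_1\sum_ka_k\cos(\pi k\cdot z)+O(\alpha K^{2d}e^{-2K})\quad\text{on }Q_1 .$$

Define the distance

$$\varrho(\mu,\mu')=\big\|\min(1,|\mu-\mu'|_2)\big\|_{L^2}$$

with respect to the uniform distribution on $Q_1$. The cosines are orthogonal with squared norm $1/2$. Hence, for large $K$ and $a\ne a'$,

$$\varrho(\mu_a,\mu_{a'})\ge\alpha e^{-K}/2\ge e^{-C_4K}.$$

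We take the largest $K$ with $e^{-C_4K}\ge\varepsilon^{1/3}$, so that $K\ge c\log(1/\varepsilon)$.

*The MDPs.* Let the states be independent and uniform on $Q_1$, and let

$$r(x,u)=\exp(-|u-\mu_a(x)|_2^2).$$

Under a policy with mean $\mu$, the expected reward at $x$ is

$$(1+2\sigma^2)^{-d/2}\exp\Big(-\frac{|\mu(x)-\mu_a(x)|_2^2}{1+2\sigma^2}\Big).$$

Thus $\mu_a$ is optimal, and $\mathcal J(\mu_a)-\mathcal J(\mu)\ge c\,\varrho(\mu,\mu_a)^2$. Let $N=N_*(\varepsilon)$. For each $a$ there is then a $(1/\varepsilon)$-stable network of depth $N$ within distance $C\sqrt\varepsilon$ of $\mu_a$. For small $\varepsilon$, these networks are pairwise more than $\varepsilon$ apart.

*Counting.* Hidden states starting in $Q_1$ stay in $Q_{N+1}$. If the parameters of two such networks differ by at most $\delta$, replacing one layer at a time shows that their outputs differ by at most $CN^2\delta/\varepsilon$. The parameters lie in a box of dimension $N(d^2+d+1)$. Therefore

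$$e^{K^{d+1}}\le(CN^2/\varepsilon^2)^{N(d^2+d+1)},$$

which implies $N\ge c\log^d(1/\varepsilon)$. □

The horizon $n$ and the noise level $\sigma$ enter the upper bound only inside the logarithm. Unbounded state spaces can be handled through (2). For example, the moving point of [1, Sect. 5.1] has the dynamics $x_{k+1}=x_k+0.05\,u_k$. Since $|\mathcal F_\theta(x)-x|\le T$, its states have Gaussian tails, uniformly in $\theta$. The choice $R=C\sqrt{\log(1/\varepsilon)}$ then gives polylogarithmic depth for every bounded reward, and in particular for every arrangement of obstacles.

### 5.2 The role of the pseudo time horizon

For $d=1$, Theorem 2(b) lengthens the horizon only from $T$ to $(1+\eta)T$. The next result shows that without this extension, no choice of weights and step sizes improves on the order of the Euler scheme.

**Theorem 4** *Let $d=1$, $x_0=T+1$, and let $\theta$ be the constant control $W=b=B$. Every residual network $\Psi$ of depth $N$ and duration at most $T$ satisfies*

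$$\Psi(x_0)\le\mathcal F_\theta(x_0)-c/N,$$

*where $c>0$ depends only on $B$ and $T$.*

*Proof* All states lie in $[1,2T+1]$. On this interval the largest admissible velocity is $v(z)=\tanh(Bz+B)$, and both $v$ and $v'$ are bounded below by a positive constant. Put $I(z)=\int_{x_0}^zdx/v(x)$, so that $I(\mathcal F_\theta(x_0))=T$. A layer with step size $h$ increases $I$ by at most

$$\int_0^h\frac{v(z)}{v(z+tv(z))}\,dt\le h-ch^2 .$$

If the duration is $T'\le T$, the Cauchy–Schwarz inequality gives

$$T-I(\Psi(x_0))\ge T-T'+cT'^2/N\ge c'/N .$$

The claim follows because $I$ is increasing and Lipschitz. □

In the MDP with the single state $x_0$ and the reward $\mathbf 1_{\{u>0\}}$, networks of duration at most $T$ thus need at least $c/\varepsilon$ layers to come within $\varepsilon$ of the best ODE policy. With duration $(1+\eta)T$, a depth of $\exp(C(\log\log(1/\varepsilon))^2)$ is enough.

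## 6 Conclusion

The depth that a stable residual network needs in order to match the best ODE policy is $(\log(1/\varepsilon))^{d+O(1)}$ in the worst case, where the $O(1)$ is between $0$ and $12$. This holds at the width and with the weight constraints of the ODE, and without regularity assumptions on the optimal weights, the reward or the dynamics. The underlying compression theorem applies to every symmetric control system with uniformly analytic vector fields.

The results are asymptotic existence statements, and we have not optimized the additive constants in the exponents. In the polylogarithmic construction, the sum of the step sizes may grow polylogarithmically, although the Lipschitz constants stay bounded. It remains open whether polylogarithmic length is compatible with duration $(1+\eta)T$, and whether the steps can be computed in polylogarithmic time.

**Abbreviations**

MDP, Markov Decision Process; ODE, Ordinary Differential Equation.
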